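\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\de}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rm}{R_{\max}}

\title{Minimal Reserves and Optimal Redemption Curves\\ for a Stablecoin that Loses Users Off Peg}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a reserve deficit a stablecoin can carry at par, and which primary market achieves this, in a continuous-time model of speculative attacks. Users are risk-neutral price takers with unit demand of increasing elasticity. There is no interest, no outside capital and no hedging of demand shocks through the reserve. The user base fluctuates and may grow on peg, and it shrinks at a fixed expected rate off peg.

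Under every mechanism, and in every equilibrium that respects a given price floor, the deficit per user at par is at most $d^*+O(\sigma^2)$. Here $\sigma$ is the off-peg volatility of the user base, and $d^*$ is an explicit number that does not depend on growth. Conversely, we construct a mint and redeem curve, backed by dollars, that has a unique equilibrium price and holds the peg up to a deficit of $d^*-O(\sigma^2)$. For $\sigma=0$ the bounds coincide, and every mechanism that attains them follows this curve in the ensuing crisis. When the reserve in excess of the floor is risky and volatilities are small, the same redemption rule holds the peg up to nearly $d^*$ in any equilibrium.
\end{abstract}

\section{Introduction}

A stablecoin whose reserve has fallen below its supply cannot pay every holder a dollar. Its primary market, the rule by which it prices mints and redemptions, decides who is paid what. That rule therefore also decides whether holders have a reason to run.

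\paragraph{The P-AMM}
Klages-Mundt and Schuldenzucker \cite{KS} proposed to treat this rule as an automated market maker, the P-AMM, and listed desiderata for it. Their redemption curve has three regions. It first pays par, then decays linearly, and finally pays the reserve ratio, which it keeps above a floor. They proved that the design is well-defined, path independent and cheap to evaluate. They left open its behavior against speculative attacks, its optimal calibration, and its evolution over time under shocks. For these questions they called for a model that joins the primary market to a secondary market and a shorting market.

\paragraph{Two sources of backing}
The informal premise of \cite{KS} is that a peg rests on the reserve together with the economic usage of the coin. This raises a question that comes before the choice of any curve. How much missing reserve can usage replace? One might expect a growing coin to need hardly any reserve, since new users can buy out old ones. One might also expect a sophisticated mechanism, with memory or randomization, to need less than a fixed curve. In the model studied here, growth does not help at all, and such mechanisms gain at most $O(\sigma^2)$.

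\subsection{This Paper}

We make the following contributions.
\begin{itemize}
\item We formulate a market in which the secondary price, the funding rate for short positions and the flow of redemptions are determined together (Section~\ref{sec:model}). We define a number $d^*$, the largest seigniorage per user that can be collected from a shrinking user base before the price reaches its floor, and an associated curve (Section~\ref{sec:design}).

\item We prove that no mechanism supports the peg at a deficit per user above $d^*+\eps$ in any equilibrium that respects the floor. The error $\eps$ is an explicit multiple of $\sigma^2$ (Section~\ref{sec:necessary}). The mechanism may use the entire history, observe demand, ration and randomize.

\item We prove that our curve, with a dollar reserve, has a unique equilibrium price and holds the peg at every deficit up to $d^*-3\eps$ (Section~\ref{sec:unique}). Its price is a function of the reserve ratio alone.

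\item We prove that for $\sigma=0$ any mechanism attaining $d^*$ follows this curve. The three regions of the P-AMM thus arise from optimality, with a specific decay in the middle region. At a fixed floor, a static curve with linear or discrete decay can be exponentially worse (Section~\ref{sec:shape}).

\item We extend the peg guarantee to a slightly risky reserve with minting at par, and the impossibility result to a narrow tolerance band around par (Section~\ref{sec:extensions}).
\end{itemize}

The main economic assumption is that a coin loses users while it trades below par. We also assume that each user demands one coin, that demand has increasing elasticity, and that all traders are risk-neutral price takers. The protocol earns no interest, raises no outside capital and cannot hedge demand shocks with its reserve. As in \cite{KS}, there is no endogenous collateral.

\subsection{Reserve Adequacy: Related Work}

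The closest positive result is due to Routledge and Zetlin-Jones \cite{RZ}. Building on \cite{GL}, they show that a conversion rate that responds to the sequence of redemptions can eliminate self-fulfilling attacks on a partially backed peg. D'Avernas, Maurin and Vandeweyer \cite{DMV} characterize the optimal protocol of an issuer that earns seigniorage, and show that its peg is vulnerable to large demand shocks. In Li and Mayer \cite{LM}, a de-peg reduces seigniorage just when the issuer needs it, a feedback similar to the one we assume.

Other work analyzes particular families of designs. Potter et al.\ \cite{Potter} compare the equilibria of existing redemption functions. Molinet and Filos-Ratsikas \cite{MF} prove a depletion result for fixed price windows. Chepurnoy et al.\ \cite{Dexy} compute the reserve needed by one intervention scheme, and Mohanty and Krishnamachari \cite{MK} study peg recovery in a mean-field game. We know of no earlier result that matches a reserve bound over all mechanisms and all equilibria with an explicit curve whose equilibrium price is unique.

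Several of our ideas come from monetary economics. An attack whose date is fixed by continuity of the price goes back to \cite{Krugman,FG}. Financing a deficit by depreciation after an attack is studied in \cite{BER,RV}, and revenue-maximizing depreciation in \cite{Bailey}. The argument that a redemption floor rules out self-fulfilling depreciation is that of Obstfeld and Rogoff \cite{OR}. The use of Brownian shocks to eliminate equilibria follows \cite{FP,HX}.

\section{Market Model}\label{sec:model}

Time is continuous and the interest rate is zero. The filtration satisfies the usual conditions and carries a Brownian motion $W$. It may carry any other signals, including sunspots with jumps.
\begin{center}
\begin{tabular}{c|l}
\textbf{State Variable} & \textbf{Definition}\\ \hline
$y,\ b,\ r=b/y$ & supply, reserve value and reserve ratio\\
$n$ & mass of users\\
$q$ & secondary market price\\
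$c$ & funding rate\\
$G=yq-b$ & market value not covered by the reserve
\end{tabular}
\end{center}
The coin is \emph{on peg} when $q=1$. In that case $G$ is the reserve deficit $y-b$.

\subsection{Demand}

Each user can hold one coin and receives a flow benefit from doing so. Let $z(c)$ be the share of users whose benefit is at least $c$. Throughout, $z\colon[0,\bar c]\to[0,1]$ is $C^2$, with $z(0)=1$, $z(\bar c)=0$ and $z'<0$. We assume that the elasticity $\eta(c)=-cz'(c)/z(c)$ satisfies $\eta'>0$ on $[0,\bar c)$. Linear demand is an example.

If the price is expected to fall at rate $c$, then a mass $nz(c)$ of users holds the coin. The marginal holder lends her coin for a fee of $c$, so $c$ is also the funding rate at which a short position breaks even. The protocol's liabilities then lose value at rate $nR(c)$, where $R(c)=cz(c)$. We call this flow seigniorage and write $\Rm=\max R$.

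\subsection{Equilibrium}

We use the following parameters.
\begin{center}
\begin{tabular}{c|l}
\textbf{Parameter} & \textbf{Definition}\\ \hline
$\lambda>0,\ \sigma\ge0$ & attrition rate and volatility of the user base off peg\\
$\bar m\ge 0,\ 0<s_0\le s_1$ & bounds on its growth and volatility on peg\\
$\theta\in[0,1)$ & floor (written $\bar\theta$ in \cite{KS})
\end{tabular}
\end{center}
The processes $q$ and $G$ are adapted and c\`adl\`ag. The processes $y,b,c$ are predictable, so $(y_t,b_t)$ is the position carried into time $t$ and $G_{t-}=y_tq_{t-}-b_t$. An \emph{equilibrium} satisfies three conditions.

\begin{enumerate}[label=(E\arabic*)]
\item \textbf{Adoption.} We have $n_0>0$ and $\de n_t=n_t(m_t\,\de t+s_t\,\de W_t)$. If $q_t<1$, then $(m_t,s_t)=(-\lambda,\sigma)$. If $q_t=1$, we require only $|m_t|\le\bar m$ and $s_0\le s_t\le s_1$.

\item \textbf{Market clearing.} We have $q_t\in[0,1]$, $c_t\in[0,\bar c)$ and
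\[
y_t=n_tz(c_t),\qquad \de q_t=-c_t\,\de t+\de A_t+\de M_t .
\]
Here $M$ is a local martingale, and $A$ is adapted, continuous and non-decreasing, with $\de A$ carried by $\{y=n\}$.

\item \textbf{Balance sheet.} We have $b_t\ge0$ and
\[
\de G_t=y_t\,\de q_t+\de J_t-\de N_t .
\]
Here $J$ is adapted and non-decreasing, and $N$ is a local martingale with $\langle N,W\rangle$ non-decreasing.
\end{enumerate}

The bound $q\le1$ reflects minting at par. The term $A$ permits expected appreciation, but only when every user already holds a coin.

Condition (E3) is all that we require of a general mechanism. A trade of size $\de y$ at a protocol price $\pi$ changes $G$ by $(q-\pi)\,\de y$. This is non-negative, since nobody mints above the market price or redeems below it. These losses and any payouts make up $J$. The term $N$ is the return on the reserve, which may jump and may be positively correlated with adoption. In particular, (E3) covers the P-AMM of \cite{KS} with its decaying memory of redemptions.

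\section{Redemption Curve Design}\label{sec:design}

\subsection{Run-Off Value}

To motivate the definitions, suppose that the coin has left the peg for good and that $n_t=n_0e^{-\lambda t}$. The price can fall by $q-\theta$ in total. The protocol collects the most seigniorage by maximizing $\int n_tR(c_t)\,\de t$ subject to $\int c_t\,\de t\le q-\theta$. The first-order condition is $n_tR'(c_t)=\mu$ for a multiplier $\mu$, for as long as $n_t>\mu$. This suggests the coordinate $\xi=\ln(n/\mu)$.

For $\xi\ge0$, let $\kappa(\xi)$ be the solution of $R'(\kappa)=e^{-\xi}$, and define
\begin{equation}\label{eq:defs}
\begin{gathered}
Y(\xi)=e^{\xi}z(\kappa(\xi)),\qquad
Q(\xi)=\theta+\frac1\lambda\int_0^\xi\kappa(u)\,\de u,\\
\Phi(Q(\xi))=\frac1\lambda\int_0^\xi e^{u-\xi}R(\kappa(u))\,\de u .
\end{gathered}
\end{equation}
These are the supply in units of $\mu$, the price, and the remaining seigniorage per user. Lemma~\ref{lem:phi} shows that they are well-defined, that $Y$ is strictly increasing, and that $\Phi$ is increasing and concave on $[\theta,\infty)$. Put
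\[
\xi^*=Q^{-1}(1),\qquad d^*=\Phi(1),\qquad \eps=\frac{\sigma^2\Rm}{2\lambda^2}.
\]

\subsection{The Curve and Its Anchor}

We next define a price function $v$ on an interval $[0,\xi_\sigma]$. If $\sigma=0$, let $\xi_\sigma=\xi^*$ and $v=Q$. If $\sigma>0$, let $\tilde\lambda=\lambda+\sigma^2/2$ and $k=2\tilde\lambda/\sigma^2$. Define $\xi_\sigma$ and $v$ by $v(0)=\theta$ and
\begin{equation}\label{eq:v}
\int_0^{\xi_\sigma}\kappa(u)(1-e^{-ku})\,\de u=\tilde\lambda(1-\theta),
\qquad
v'(\xi)=\frac2{\sigma^2}\int_\xi^{\xi_\sigma}e^{-k(u-\xi)}\kappa(u)\,\de u .
\end{equation}
In both cases $v(\xi_\sigma)=1$, and on $(0,\xi_\sigma)$ we have $v'>0$ and
\begin{equation}\label{eq:ode}
\tfrac12\sigma^2v''-(\lambda+\tfrac12\sigma^2)v'=-\kappa .
\end{equation}
Extend $v$ by $\theta$ to the left and by $1$ to the right. The marginal price, as a function of normalized supply, is
\begin{equation}\label{eq:curve}
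p(y)=
\begin{cases}
1, & y\ge Y(\xi_\sigma),\\
v(Y^{-1}(y)), & 1\le y\le Y(\xi_\sigma),\\
\theta, & y\le1 .
\end{cases}
\end{equation}
Let $B(y)=\int_0^yp$ and $D=\int_0^\infty(1-p)$.

The \emph{curve mechanism} with \emph{anchor} $\mu>0$ holds dollars, and mints and redeems any amount at marginal price $p(y/\mu)$. Its equilibria are those that satisfy
\begin{equation}\label{eq:mech}
b_t=\mu B(y_t/\mu),\qquad q_{t-}=p(y_t/\mu).
\end{equation}
Throughout the par region, its deficit $y-b$ equals $\mu D$.

The ratio $B(y)/y$ increases strictly from $\theta$ to $1$ on $[1,\infty)$. Every balance sheet with $\theta<r<1$ therefore has exactly one anchor, and the marginal price is a function of $r$. The mechanism observes neither $n$ nor $q$.

\subsection{Calibration and an Example}

Let $\sigma=0$, and measure redemptions as a share of the supply $\mu e^{\xi^*}$ at which the peg will turn out to break. In the notation of \cite{KS}, the par region ends at $x_U=1-z(\kappa(\xi^*))$ and the decay ends at $x_L=1-e^{-\xi^*}$.

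For linear demand $z(c)=1-c/\bar c$, we obtain
\[
Y(\xi)=\frac{1+e^\xi}2,\qquad
Q(\xi)=\theta+\frac{\bar c}{2\lambda}\bigl(\xi-1+e^{-\xi}\bigr),\qquad
d^*=\frac{\bar c}{4\lambda}\bigl(1-e^{-\xi^*}\bigr)^2 .
\]
Away from the floor, the price is close to logarithmic in the supply. As an illustration, take $\bar c=0.2$ and $\lambda=1$ per year, and $\theta=0.8$. Then $x_U\approx0.47$, $x_L\approx0.95$ and $d^*\approx0.045$.

\section{Necessary Reserves}\label{sec:necessary}

Our first theorem applies to all mechanisms. Its floor hypothesis holds whenever redemptions are always offered at a price of at least $\theta$. For $\theta=0$ it is no restriction. All proofs are in Appendix~\ref{apx:proofs}.

\begin{theorem}\label{thm:necessary}
In every equilibrium with $q\ge\theta$ at all times, almost surely
\[
G_t/n_t\le\Phi(q_t)+\eps\qquad\text{for all }t .
\]
In particular, the deficit per user is at most $d^*+\eps$ whenever the coin is on peg.
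\end{theorem}

When every user holds the coin, the peg thus requires $r\ge1-d^*-\eps$. The bound does not involve $\bar m$, $s_0$ or $s_1$. It holds even if adoption on peg is very fast and almost deterministic, so expected growth cannot serve as backing.

To see why, suppose that $G/n$ exceeds the bound. Off peg, seigniorage cannot keep up with the loss of users, so the excess tends to grow. On peg, the price is at its ceiling and cannot absorb shocks to $n$, so the excess diffuses. A sufficiently convex function of the excess then grows exponentially in expectation in both regimes. This is impossible, because $G\le n$.

\section{Uniqueness of Equilibrium}\label{sec:unique}

Theorem~\ref{thm:necessary} limits the best equilibrium of the best mechanism. We now show that the curve reaches this limit, up to $4\eps$, in all of its equilibria. Let $d_\sigma=De^{-\xi_\sigma}$.

\begin{theorem}\label{thm:curve}
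Consider the curve mechanism with anchor $\mu$, and let $\xi_t=\ln(n_t/\mu)$.
\begin{enumerate}
\item In every equilibrium, almost surely $q_t=v(\xi_t)$ for all $t$. Hence the coin is on peg if and only if $\mu D/n_t\le d_\sigma$. For almost every $t$, the supply is $\mu Y(\xi_t)$ if $0<\xi_t<\xi_\sigma$, and it is $n_t$ if $\xi_t\notin[0,\xi_\sigma]$.
\item If the on-peg drift and volatility are constants, an equilibrium exists for every $n_0>0$.
\item We have $d^*-3\eps\le d_\sigma\le d^*+\eps$. In particular, $d_\sigma=d^*$ when $\sigma=0$.
\end{enumerate}
\end{theorem}

The theorem describes the attack completely. While $\mu D/n<d_\sigma$, no shift in beliefs can move the price. When demand falls through this threshold, the users with benefit below $\kappa(\xi_\sigma)$ redeem at once and exhaust the par region. The price then moves continuously along the curve. Short positions only break even in expectation, because their funding rate equals the expected depreciation.

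The curve also meets most desiderata of \cite{KS}. It is continuous and path independent, it has a par region, and it keeps both the price and the reserve ratio at or above $\theta$. For $\theta>0$ the reserve is never exhausted. For $\sigma>0$, the process $\xi$ is a Brownian motion with drift while off peg, so the coin regains the peg from state $\xi<\xi_\sigma$ with probability $e^{-k(\xi_\sigma-\xi)}$.

\section{Shape Properties}\label{sec:shape}

The next theorem shows that the shape is forced, even among mechanisms that are not defined by a curve.

\begin{theorem}\label{thm:rigid}
Let $\sigma=0$. Consider any equilibrium with $q\ge\theta$, $q_0=1$ and $G_0=d^*n_0$, and put $\mu=n_0e^{-\xi^*}$. Then almost surely, for almost every $t\le\xi^*/\lambda$,
\[
q_t=Q(\xi^*-\lambda t),\qquad y_t=\mu Y(\xi^*-\lambda t),\qquad b_t=\mu B(y_t/\mu).
\]
\end{theorem}

The loss from another shape can be large. Consider the two shapes of \cite{KS}, with the anchor frozen and with trading in both directions. As a function of supply, such a curve $\hat p$ equals $\theta$ below $y_L$, equals $1$ above $y_U$, and is linear in between. The case $y_L=y_U$ is the discrete decay. The deficit at par is $\hat D=(1-\theta)(y_L+y_U)/2$, and minting along the curve ensures $q_{t-}\le\hat p(y_t+)$.

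\begin{proposition}\label{prop:linear}
Let $\Lambda=\lambda(1-\theta)/\bar c\ge2$. In every equilibrium of such a curve, whenever the coin is on peg,
\[
\hat D/n_t\le\tfrac12(1-\theta)\Lambda e^{1-\Lambda}.
\]
\end{proposition}

For linear demand, by contrast, $d^*\ge(1-\theta)(1-e^{-2\Lambda})^2/(4\Lambda)$. The comparison holds the floor fixed. The designer of a linear curve can reduce the loss by raising its floor.

\section{Extension to Risky Reserves and a Peg Band}\label{sec:extensions}

In \cite{KS} the reserve is risky and coins are never minted below par. We now allow both features. Let $f(r)$ be the marginal price of the $\sigma=0$ curve as a function of the reserve ratio, with $f=1$ for $r\ge1$. The \emph{ratio mechanism} mints at $1$ and redeems any amount at marginal price $f(r)$. It keeps $\theta y$ in dollars. It invests the surplus $b-\theta y\ge 0$ in an asset whose cumulative return $N^0$ is a continuous local martingale with $\de\langle N^0\rangle\le\sigma_b^2\,\de t$. For $\theta=0$, the whole reserve is risky.

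In its equilibria, $q_{t-}\ge f(r_t)$ and nobody mints while $q<1$. Let $\mu_t$ be the anchor of $(y_t,b_t)$ for the $\sigma=0$ curve, with $\mu=y$ if $r=\theta$ and $\mu=0$ if $r\ge1$. In this section $D$ also refers to that curve.

\begin{theorem}\label{thm:risky}
For every $\delta\in(0,d^*)$ there is $\bar\sigma>0$, depending only on $\delta,z,\lambda,\theta$, with the following property. If $\sigma,\sigma_b\le\bar\sigma$, then in every equilibrium of the ratio mechanism and for every $t$, we have $q_t=1$ almost surely on the event $\{\mu_tD\le(d^*-\delta)n_t\}$.
\end{theorem}

Redemptions never increase $\mu_t$, so no run can take the system out of this region. Theorem~\ref{thm:risky} constrains all equilibria, but we prove existence only in the setting of Theorem~\ref{thm:curve}.

Finally, the impossibility result does not require users to react to arbitrarily small deviations from par.

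\begin{proposition}\label{prop:band}
There is $\omega_0>0$, depending only on $z,\lambda,\theta,\bar m,s_0,s_1$, such that for every $\omega\in(0,\omega_0]$, Theorem~\ref{thm:necessary} still holds if the on-peg dynamics in (E1) apply whenever $q\ge1-\omega$.
\end{proposition}

\section{Concluding Remarks}

In this model, the usage of a stablecoin can replace as much reserve as the protocol could collect from its present users as they leave, up to $O(\sigma^2)$. A fixed curve realizes this amount without admitting self-fulfilling runs. Its calibration depends on the demand curve, the floor and the off-peg behavior of the user base. It does not depend on any forecast of growth.

We have not treated demand for real balances, retained interest, recapitalization through equity tokens, traders with market power, or wide peg bands. Each could change the threshold. We have also not analyzed the on-chain cost of evaluating the curve, which involves a logarithm even for linear demand.

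\begin{thebibliography}{99}\small
\bibitem{Bailey} M.~J. Bailey. The welfare cost of inflationary finance. \emph{Journal of Political Economy}, 64, 1956.
\bibitem{BER} C.~Burnside, M.~Eichenbaum, and S.~Rebelo. Prospective deficits and the Asian currency crisis. \emph{Journal of Political Economy}, 109, 2001.
\bibitem{Dexy} A.~Chepurnoy, A.~Saxena, and L.~D'Angelo. Dexy: A simple stablecoin design based on an algorithmic central bank. arXiv:2610.03841, 2026.
\bibitem{DMV} A.~d'Avernas, V.~Maurin, and Q.~Vandeweyer. Can stablecoins be stable? \emph{Management Science}. doi:10.1287/mnsc.2024.06992.
\bibitem{FG} R.~Flood and P.~Garber. Collapsing exchange-rate regimes: Some linear examples. \emph{Journal of International Economics}, 17, 1984.
\bibitem{FP} D.~Frankel and A.~Pauzner. Resolving indeterminacy in dynamic settings: The role of shocks. \emph{Quarterly Journal of Economics}, 115, 2000.
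\bibitem{GL} E.~Green and P.~Lin. Implementing efficient allocations in a model of financial intermediation. \emph{Journal of Economic Theory}, 109, 2003.
\bibitem{HX} Z.~He and W.~Xiong. Dynamic debt runs. \emph{Review of Financial Studies}, 25, 2012.
\bibitem{KaSh} I.~Karatzas and S.~Shreve. \emph{Brownian Motion and Stochastic Calculus}. Springer, 2nd edition, 1991.
\bibitem{KS} A.~Klages-Mundt and S.~Schuldenzucker. Designing autonomous markets for stablecoin monetary policy. arXiv:2212.12398, 2022.
\bibitem{Krugman} P.~Krugman. A model of balance-of-payments crises. \emph{Journal of Money, Credit and Banking}, 11, 1979.
\bibitem{LM} Y.~Li and S.~Mayer. Financial intermediation with fragile seigniorage: A dynamic model of stablecoin issuers. Working paper, 2025.
\bibitem{MK} H.~Mohanty and B.~Krishnamachari. Who restores the peg? A mean-field game approach to model stablecoin market dynamics. arXiv:2601.18991, 2026.
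\bibitem{MF} K.~Molinet and A.~Filos-Ratsikas. A theoretical approach to stablecoin design via price windows. arXiv:2602.15981, 2026.
\bibitem{OR} M.~Obstfeld and K.~Rogoff. Speculative hyperinflations in maximizing models: Can we rule them out? \emph{Journal of Political Economy}, 91, 1983.
\bibitem{Potter} Y.~Potter et al. What drives the (in)stability of a stablecoin? In \emph{IEEE International Conference on Blockchain and Cryptocurrency}, 2024.
\bibitem{Protter} P.~Protter. \emph{Stochastic Integration and Differential Equations}. Springer, 2nd edition, 2005.
\bibitem{RV} S.~Rebelo and C.~V\'egh. When is it optimal to abandon a fixed exchange rate? \emph{Review of Economic Studies}, 75, 2008.
\bibitem{RZ} B.~Routledge and A.~Zetlin-Jones. Currency stability using blockchain technology. \emph{Journal of Economic Dynamics and Control}, 142, 2022.
\end{thebibliography}

\appendix
\section{Proofs}\label{apx:proofs}

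We use the following standard facts about a semimartingale $S$ \cite[Ch.~IV, \S7]{Protter}.
\begin{itemize}
\item It\^o's formula holds for $C^1$ functions with a bounded, piecewise continuous second derivative.
\item If $S$ is continuous, a kink at $x$ adds half the jump of the derivative times the local time at $x$, which is carried by $\{S=x\}$.
\item If $F$ is convex and $C^1$, then $F(S)-\int F'(S_-)\,\de S$ is non-decreasing.
\item For every $x$, we have $\int\mathbf 1_{\{S=x\}}\,\de\langle S^c\rangle=0$.
\end{itemize}
By the Kunita--Watanabe inequality, $\de\langle S^c,W\rangle=L\,\de t$ for a process $L$ with $L^2\,\de t\le\de\langle S^c\rangle$. We call $L$ the \emph{loading} of $S$. We say that $S$ has \emph{drift at least} $\beta$ on a predictable set $U$ if $\int\mathbf 1_U(\de S-\beta\,\de t)$ is the sum of a local martingale and a non-decreasing process. By localization, such a sum is a submartingale if it is bounded on bounded time intervals.

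\subsection{Technical Lemmas}

\begin{lemma}\label{lem:phi}
The function $\kappa$ is well-defined, $C^1$ and strictly increasing, with $\kappa(0)=0$. The function $Y$ is strictly increasing, with $Y(0)=1$. We have $0\le\Phi\le\Rm/\lambda$. At $q=Q(\xi)>\theta$,
\begin{equation}\label{eq:hjb}
\Phi'=e^{-\xi},\qquad \Phi''=-\frac{\lambda e^{-\xi}}{\kappa(\xi)},\qquad
c\bigl(z(c)-\Phi'\bigr)\le\lambda\Phi\quad\text{for all }c\in[0,\bar c],
\end{equation}
with equality only at $c=\kappa(\xi)$. Moreover, $(\Phi')^2/|\Phi''|\le\Rm/\lambda$.
\end{lemma}

\begin{proof}
The elasticity increases from $0$ to $\infty$, so it equals $1$ at a unique point $c_1$. We have $R'=z(1-\eta)$, and $R''=z'(1-\eta)-z\eta'<0$ on $[0,c_1]$. Thus $R'$ falls from $1$ to $0$ on $[0,c_1]$ and is negative afterwards. This proves the claims on $\kappa$ and shows that $Q$ maps $[0,\infty)$ onto $[\theta,\infty)$. It also shows that $\kappa(\xi)$ is the unique maximizer of $R(c)-ce^{-\xi}$. Next, $Y=z(\kappa)/R'(\kappa)=1/(1-\eta(\kappa))$ is strictly increasing. The bounds on $\Phi$ follow from \eqref{eq:defs}.

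The function $e^\xi R(\kappa)-\kappa$ vanishes at $0$ and has derivative $e^\xi R(\kappa)$. Hence $\lambda\Phi(Q(\xi))=R(\kappa)-\kappa e^{-\xi}$, which gives the inequality in \eqref{eq:hjb}. Differentiating this identity gives $\Phi'(Q)\kappa=\kappa e^{-\xi}$, and differentiating $\Phi'(Q)=e^{-\xi}$ gives $\Phi''$. Finally, $(\Phi')^2/|\Phi''|=\kappa R'(\kappa)/\lambda\le R(\kappa)/\lambda$.
\end{proof}

\begin{lemma}[Unraveling]\label{lem:unravel}
Let $X\le1$ be a semimartingale with loading $L$. Suppose that for every $a>0$ there are constants $K,\delta>0$ and a process $\beta$ such that, on $\{X_->a\}$, the process $X$ has drift at least $\beta$ and $\beta+KL^2\ge\delta$ almost everywhere. Then almost surely $X_t\le0$ for all $t$.
\end{lemma}

\begin{proof}
Fix $a$, and let $F(x)=(x-a)_+^j$ with $j\ge\max(3,2K+1)$. On $(-\infty,1]$ we have $F''/2\ge KF'$, $F'\ge F$ and $0\le F\le1$. By It\^o's formula and convexity, $F(X)$ has drift at least
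\[
F'(X)\beta+\tfrac12F''(X)L^2\ge F'(X)(\beta+KL^2)\ge\delta F(X).
\]
So $F(X)-\delta\int F(X)\,\de t$ is a submartingale. For $T>t$ it follows that
\[
1\ge\E F(X_T)\ge\bigl(1+\delta(T-t)\bigr)\,\E F(X_t).
\]
Letting $T\to\infty$ gives $X_t\le a$ almost surely. Now let $a\downarrow0$ and use right-continuity.
\end{proof}

In an equilibrium, write $g=G/n$ and $\zeta=y/n=z(c)$. Let $Z$ be the loading of $q$, and let $n\rho\ge0$ be the loading of $N$. Since $b\ge0$ and $y\le n$, we have $g\le1$. By the last fact listed above, $Z=0$ almost everywhere on $\{q=1\}$.

\begin{lemma}\label{lem:ito}
Suppose $q\ge\theta$. Let $\Psi$ be concave and $C^1$ on $[\theta,1]$, with $\Psi'\le1$ and with $\Psi''$ bounded and piecewise continuous. Then $X=g-\Psi(q)$ is the sum of a local martingale, a non-decreasing process $I$ and $\int\beta\,\de t$. Its loading $L$ and the process $\beta$ are given by
\begin{align}
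L&=(\zeta-\Psi')Z-\rho-sg,\label{eq:L}\\
\beta+sL&=-c(\zeta-\Psi')-mg-s\Psi'Z-\tfrac12\Psi''Z^2.\label{eq:beta}
\end{align}
The increment of $I$ is a sum of four non-negative terms:
\begin{equation}\label{eq:I}
\de I=\frac{\de J}{n}+(1-\Psi')\,\de A-\tfrac12\Psi''\bigl(\de\langle M^c\rangle-Z^2\de t\bigr)+\bigl(\Psi'(q_-)\Delta q-\Delta\Psi(q)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The product rule gives
\[
\de g=\zeta\,\de q+\frac{\de J-\de N}{n}+g\bigl((s^2-m)\,\de t-s\,\de W\bigr)-s(\zeta Z-\rho)\,\de t .
\]
Subtract It\^o's formula for $\Psi(q)$, and note that $\zeta=1$ on the set that carries $\de A$. This yields \eqref{eq:L}, \eqref{eq:I} and
\[
\beta=-c(\zeta-\Psi')+(s^2-m)g-s(\zeta Z-\rho)-\tfrac12\Psi''Z^2 .
\]
Adding $sL$ gives \eqref{eq:beta}.
\end{proof}

\begin{lemma}\label{lem:cheap}
Let $y=nz(c)$ and $\xi=\ln(n/\mu)$. If $p(y/\mu)<v(\xi)$, then $\xi>0$, $y<n$ and $c>\kappa(\xi\wedge\xi_\sigma)$.
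\end{lemma}

\begin{proof}
Since $v(\xi)>\theta$, we have $\xi>0$. Put $\hat\xi=\xi\wedge\xi_\sigma$. Then $v(\xi)=p(Y(\hat\xi))$, so $y<\mu Y(\hat\xi)\le nz(\kappa(\hat\xi))$.
\end{proof}

\subsection{Main Results}

\paragraph{Theorem~\ref{thm:necessary}}
\begin{proof}
Fix $h>0$ and let $\Psi(q)=\Phi(q+h)+\eps$. This function is $C^2$ on $[\theta,1]$ and satisfies the hypotheses of Lemma~\ref{lem:ito}. We apply Lemma~\ref{lem:unravel} to $X=g-\Psi(q)\le1$. Fix $a>0$ and consider times with $X>a$. At these times $a<g\le1$.

\textbf{Off peg:} By Lemma~\ref{lem:phi}, $c(\zeta-\Psi')\le\lambda(\Psi-\eps)$ and
\[
-\sigma\Psi'Z-\tfrac12\Psi''Z^2\ge-\frac{\sigma^2(\Psi')^2}{2|\Psi''|}\ge-\lambda\eps .
\]
So \eqref{eq:beta} gives $\beta+\sigma L\ge\lambda X>\lambda a$. Therefore $\beta+KL^2\ge\lambda a-\sigma^2/(4K)$.

\textbf{On peg:} Here $Z=0$ almost everywhere, so \eqref{eq:L} gives $L\le-s_0a$. Then \eqref{eq:beta} gives $\beta\ge-\bar c-\bar m$. Therefore $\beta+KL^2\ge Ks_0^2a^2-\bar c-\bar m$.

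For large $K$, both bounds are at least $\lambda a/2$. Hence $X\le0$. Let $h\downarrow0$.
\end{proof}

\paragraph{Theorem~\ref{thm:curve}}
\begin{proof}
\textbf{The price is at least $v$.} Fix $t$ and work on the event $\{q_t<v(\xi_t)\}$. Let $\tau$ be the first time $u\ge t$ with $q_u\ge v(\xi_u)$. On $[t,\tau)$ the coin is off peg, and $\xi>0$ because $q\ge\theta$. Off peg, $\xi$ has constant negative drift and constant volatility. It cannot stay positive forever, so $\tau<\infty$ almost surely.

By \eqref{eq:mech}, Lemma~\ref{lem:cheap} applies at all but countably many times in $(t,\tau)$. Hence $A$ is constant there, and $c>\kappa(\xi\wedge\xi_\sigma)$ almost everywhere. If $\sigma>0$, then $v$ is $C^1$ on $(0,\infty)$. If $\sigma=0$, then $\xi$ is linear in time on $[t,\tau]$. In both cases no local time term appears, and by \eqref{eq:ode} the process $v(\xi)$ has drift $-\kappa(\xi)\mathbf 1_{\{\xi<\xi_\sigma\}}$.

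So $v(\xi)-q$ is a bounded submartingale on $[t,\tau]$. It is positive at $t$ and non-positive at $\tau$. By optional stopping, the event has probability zero. Right-continuity gives $q\ge v(\xi)$ at all times.

\textbf{The price is at most $v$.} Let $X=q-v(\xi)$ and fix $a>0$. On $\{X_->a\}$ we have $v(\xi)<1-a$ and $p(e^\xi)\ge p(y/\mu)=q_->\theta+a$. This confines $\xi$ to a compact subinterval of $(0,\xi_\sigma)$. On that subinterval $v$ is $C^2$ and $v'$ is bounded away from zero.

Off peg, $X$ has drift at least $\beta=\kappa(\xi)-c$. We have $p(y/\mu)>p(Y(\xi))+a$, and $p$ is monotone and uniformly continuous. So $y/\mu\ge Y(\xi)+\delta_1$ for a constant $\delta_1>0$, which gives $z(c)\ge z(\kappa(\xi))+\delta_1e^{-\xi_\sigma}$. Since $z$ is decreasing and Lipschitz, $\beta$ is at least a positive constant.

On peg, the drift of $X$ is bounded below by a constant, and its loading $-sv'(\xi)$ is bounded away from zero. Lemma~\ref{lem:unravel} now gives $X\le0$.

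\textbf{Supply.} For $0<\xi<\xi_\sigma$, the identities $p(y/\mu)=v(\xi)$ and \eqref{eq:curve} give $y=\mu Y(\xi)$. On $\{\xi\notin[0,\xi_\sigma]\}$ the price is locally constant, so $c\,\de t=\de A$ there. As $\de A$ is carried by $\{c=0\}$, we get $c=0$ and $y=n$ almost everywhere on this set. Finally, $q=1$ if and only if $\xi\ge\xi_\sigma$, which means $\mu D/n\le d_\sigma$. This proves part~1.

\textbf{Existence.} Let $(m,s)$ be the on-peg constants. For $\sigma>0$, take a weak solution of
\[
\de\xi=
\begin{cases}
(m-s^2/2)\,\de t+s\,\de W, & \xi\ge\xi_\sigma,\\
-(\lambda+\sigma^2/2)\,\de t+\sigma\,\de W, & \xi<\xi_\sigma .
\end{cases}
\]
One exists because the coefficients are bounded and measurable and the volatility is bounded away from zero \cite[Thm.~5.5.15]{KaSh}. For $\sigma=0$, follow the first line until the first time that $\xi\le\xi^*$, and the second line from then on.

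Set $n=\mu e^\xi$, $q=v(\xi)$, $c=\kappa(\xi)\mathbf 1_{\{0<\xi<\xi_\sigma\}}$, $y=nz(c)$ and $b=\mu B(y/\mu)$. Then (E1) and \eqref{eq:mech} hold. By \eqref{eq:ode}, (E2) holds with $A$ equal to $v'(0+)/2$ times the local time of $\xi$ at $0$, where indeed $y=n$.

For (E3), let $p^{-1}\colon[\theta,1]\to[1,Y(\xi_\sigma)]$ invert the middle region of the curve. Then $G=\mu\int_\theta^qp^{-1}$ is a convex $C^1$ function of $q$, so $G-\int\mu p^{-1}(q)\,\de q$ is non-decreasing. We have $y=\mu p^{-1}(q)$ when $0\le\xi<\xi_\sigma$, and $\de q$ vanishes on the complement. So (E3) holds with $N=0$.

\textbf{The threshold.} The upper bound follows from Theorem~\ref{thm:necessary}, applied to an equilibrium just constructed that starts at $\xi_\sigma$. For the lower bound, note that
\[
D=\int_\theta^1p^{-1}(q)\,\de q=\int_0^{\xi_\sigma}Y(\xi)v'(\xi)\,\de\xi .
\]
If $\sigma=0$, this equals $e^{\xi^*}d^*$ by \eqref{eq:defs}. Let $\sigma>0$. For $\xi\le u$ we have $Y(\xi)\ge e^{\xi-u}Y(u)$. Insert \eqref{eq:v}, exchange the integrals, and use $\sigma^2(k+1)/2=\lambda+\sigma^2$. This gives
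\[
D\ge\frac1{\lambda+\sigma^2}\int_0^{\xi_\sigma}e^uR(\kappa(u))\bigl(1-e^{-(k+1)u}\bigr)\de u
\ge\frac{\lambda e^{\xi_\sigma}\Phi(Q(\xi_\sigma))-\Rm/k}{\lambda+\sigma^2}.
\]
By \eqref{eq:v} we have $\xi_\sigma\ge\xi^*$, so $\Phi(Q(\xi_\sigma))\ge d^*$. Also $\Rm/k\le\lambda\eps$ and $\sigma^2d^*/\lambda\le2\eps$. Hence
\[
d_\sigma\ge\frac{\lambda d^*}{\lambda+\sigma^2}-\eps\ge d^*-3\eps. \qedhere
\]
\end{proof}

\paragraph{Theorem~\ref{thm:rigid}}
\begin{proof}
Let $X=g-\Phi(q)$. Then $X_0=0$, and $X\le0$ by Theorem~\ref{thm:necessary}. Fix $a\in(0,1-\theta)$ and put $a'=\Phi(\theta+a)/2$. Let $\tau$ be the first time that $q\le\theta+a$ or $X\le-a'$. Lemma~\ref{lem:ito} applies up to $\tau$ with $\Psi=\Phi$. Indeed, $\Phi$ is $C^2$ on $[\theta+a,1]$, and a jump at $\tau$ requires only concavity.

Before $\tau$ we have $g>a'$. On peg, therefore, $L\le-s_0a'$ and $\beta\ge-\bar c-\bar m$. Off peg,
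\begin{equation}\label{eq:slack}
\beta=\lambda X+\bigl[\lambda\Phi-c(z(c)-\Phi')\bigr]+\tfrac12|\Phi''|Z^2\ge\lambda X .
\end{equation}
The process $H=e^{KX}-1\in[-1,0]$ has drift at least $Ke^{KX}(\beta+KL^2/2)$. On peg, this is non-negative for large $K$. Off peg, it is at least $\lambda KXe^{KX}\ge\lambda H$. So $e^{-\lambda t}H_t$, stopped at $\tau$, is a non-positive bounded submartingale that starts at zero. It follows that $X=0$ on $[0,\tau]$.

Consequently $L=0$ almost everywhere before $\tau$. The coin is thus off peg at almost all these times, and $\beta\ge0$. The local martingale part of $X$ is then non-increasing, and hence constant. So every term in \eqref{eq:I} and \eqref{eq:slack} vanishes. Since $\Phi$ is strictly concave and $\Phi'<1$ above $\theta$, the price has no jumps, $M$ and $A$ are constant, and $c=\kappa(Q^{-1}(q))$.

The equation $\de q=-\kappa(Q^{-1}(q))\,\de t$ gives $q_t=Q(\xi^*-\lambda t)$. Also $n_t=\mu e^{\xi^*-\lambda t}$, which gives the formula for $y_t=n_tz(c_t)$. With $\xi=\xi^*-\lambda t$, integration by parts gives
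\[
G=\mu e^\xi\Phi(Q(\xi))=\mu\int_0^\xi YQ'=\mu\bigl(Y(\xi)Q(\xi)-B(Y(\xi))\bigr),
\]
and so $b=\mu B(y/\mu)$. Finally, $\tau\uparrow\xi^*/\lambda$ as $a\downarrow0$.
\end{proof}

\paragraph{Proposition~\ref{prop:linear}}
\begin{proof}
Let $y_1=y_L+(y_U-y_L)/\Lambda$ and $p_1=\theta+(1-\theta)/\Lambda$. If $y_t<y_1$, then $q_{t-}\le p_1$. Take $y_2\in(0,y_1)$ and $\alpha>\bar c/\lambda$, and put
\[
X=q-p_1-\alpha\bigl(\ln(n/y_2)\bigr)_+ .
\]
On $\{X_->0\}$ we have $n\ge y\ge y_1>y_2$. On this set, $X$ has drift at least $\alpha\lambda-\bar c>0$ off peg. On peg, its drift is bounded below and its loading is $-\alpha s$. Lemma~\ref{lem:unravel} gives $X\le0$.

Let $y_2\uparrow y_1$ and $\alpha\downarrow\bar c/\lambda$. We find that $q_t=1$ implies $n_t\ge y_1e^{\Lambda-1}$. Since $\Lambda\ge2$, we have $y_1\ge(y_L+y_U)/\Lambda$, and the claim follows.
\end{proof}

\subsection{Proofs regarding the Extensions}

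\paragraph{Theorem~\ref{thm:risky}}
\begin{proof}
In this proof, $v$ and $p$ belong to the $\sigma=0$ curve, and $\xi=\ln(n/\mu)$ with the current anchor $\mu$. Choose $h\in(0,1/2]$ with $e^{2h}\le d^*/(d^*-\delta)$. Since $D=e^{\xi^*}d^*$, the event in the theorem implies $\xi_t\ge\xi^*+2h$.

\textbf{A smooth state variable.} The quantity $\ell(r)=\ln(y/\mu)$ depends only on $r$. It increases continuously from $0$ to $\infty$ on $[\theta,1)$, with $\ell'=1/(f(r)-r)$ on $(\theta,1)$. We set $\ell=\infty$ for $r\ge1$. Choose a $C^2$ function $\tilde\ell$ on $[\theta,\infty)$ whose derivative has compact support in $(\theta,1)$ and which satisfies
\[
\tilde\ell(\theta)=0,\qquad 0\le\tilde\ell'\le\ell',\qquad \tilde\ell\ge\min(\ell,\xi^*+1)-h .
\]
Put $\tilde\xi=\ln(n/y)+\tilde\ell(r)$. Since $y\le n$,
\[
\min(\xi,\xi^*+1)-h\le\tilde\xi\le\xi .
\]

Redemptions never lower $\tilde\xi$. For $\theta<r<1$ they preserve $\xi$ and lower $r$, and so they weakly lower $\xi-\tilde\xi=\ell(r)-\tilde\ell(r)$. For other $r$ they preserve $\tilde\ell(r)$ and raise $n/y$. Apart from trades, $\de r=(r-\theta)\,\de N^0$. Write $\nu=\sigma^2+\sigma_b^2$. By It\^o's formula, during an off-peg spell $\tilde\xi$ has drift at least $-\lambda-C\nu$, has only upward jumps, and satisfies $\de\langle\tilde\xi^c\rangle\le C\nu\,\de t$. The constant $C$ depends only on $\tilde\ell$.

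\textbf{A strict barrier.} We have $\int_0^{\xi^*+h}\kappa(u\wedge\xi^*)\,\de u>\lambda(1-\theta)$. So there is a smooth non-decreasing function $w$ that rises from $\theta$ to $1$, whose derivative has compact support in $(0,\xi^*+h)$, and which satisfies $\lambda w'(u)<\kappa(u\wedge\xi^*)$ for all $u>0$. Then $w\le v$. By compactness, there is $\delta_1>0$ such that
\[
\kappa(u\wedge\xi^*)-\lambda w'(u)\ge\delta_1\qquad\text{whenever }w(u)>\theta .
\]

\textbf{Comparison.} Work on the event $\{\xi_t\ge\xi^*+2h,\ q_t<1\}$. From $t$ until the price first returns to $1$, all trades are redemptions. Take the right-continuous version of $\tilde\xi$ on this interval, omitting any minting at its end. Let $X=w(\tilde\xi)-q$, and let $\tau$ be the first time after $t$ that $X\le0$. Then $X_t=1-q_t>0$, and $\tau$ is no later than the return to par.

Before $\tau$ we have $\theta\le q<w(\tilde\xi)\le v(\xi)$. By Lemma~\ref{lem:cheap}, $A$ is constant there, and almost everywhere $c>\kappa(\xi\wedge\xi^*)\ge\kappa(\tilde\xi\wedge\xi^*)$. So $X$ has drift at least $\delta_1-C'\nu$, where $C'$ depends only on $\tilde\ell$ and $w$. Choose $\bar\sigma$ so that this is at least $\delta_1/2$.

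Since $X$ is bounded, it follows that $\tau<\infty$ almost surely. Optional stopping then contradicts $X_\tau\le0<X_t$, unless the event has probability zero.
\end{proof}

\paragraph{Proposition~\ref{prop:band}}
\begin{proof}
Choose $\Gamma>0$ so that $\Gamma x^2/2-s_1x-2\bar c-\bar m\ge1$ for all $x\ge s_0d^*/8$. Then choose $\omega_0\le1/\Gamma$ so small that $\Phi(1-\omega_0)-\omega_0/2\ge d^*/2$. Repeat the proof of Theorem~\ref{thm:necessary} with
\[
\Psi(q)=\Phi(q+h)+\eps-\tfrac12\Gamma(q-1+\omega)_+^2 .
\]
Nothing changes below the band. In the band, $|\Psi'|\le1$ and $\Psi\ge d^*/2$. Also $\Psi''\le-\Gamma$ there, except at the lower edge, where $Z=0$ almost everywhere.

Consider a time in the band with $X>0$, so that $d^*/2\le g\le1$. If $|Z|\ge s_0d^*/8$, then \eqref{eq:beta} gives $\beta+sL\ge1$. Otherwise \eqref{eq:L} gives $L\le-s_0d^*/4$, and by \eqref{eq:beta} the drift $\beta$ is bounded below by a constant. In both cases $\beta+KL^2\ge1/2$ for large $K$. Lemma~\ref{lem:unravel} gives $g\le\Psi(q)\le\Phi(q+h)+\eps$. Let $h\downarrow0$.
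\end{proof}

\end{document}
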